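# Delay-Optimal Buffer-Aware Scheduling for All Convex Power Functions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Lee and Shroff showed that the optimal delay-power tradeoff of a buffered link is attained by threshold policies, whose thresholds depend on the convex power function. We ask what one policy can achieve for all convex power functions simultaneously. The link has no fading and uses integer rates. Arrivals are i.i.d. with a known distribution, have maximum $A$ and are zero with positive probability, and $A$ packets can be sent in one slot.

We first prove that, under any feasible convex-order budget on the rate, one threshold policy minimizes every increasing convex cost of the queue length. We then show that, with an unlimited buffer, one policy matches the optimal power at a target delay $D$ for every convex power function. Its delay is at most $1+(A-1)(D-1)$, and the factor $A-1$ is the best possible over arrival distributions. For each arrival distribution we find the exact limiting delay ratio as $D\to\infty$. For Bernoulli batches with a fixed arrival probability this ratio is $2\ln A+O(1)$, and a factor $O(\log A)$ suffices at every $D$.

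**Index Terms:** Cross-layer design, delay-power tradeoff, threshold policy, convex order, universal scheduling.

## I. Introduction

Transmission power is convex in the rate, so a transmitter saves power by holding packets and sending them evenly. The shape of the convex function depends on the physical layer. Shannon's formula gives one shape and adaptive M-PSK gives another, and a scheduler tuned to one is in general suboptimal for the other.

For a given power function the problem is well understood. Monotonicity of optimal policies is classical [4], [5]. Chen, Chen, Lee and Shroff [1] characterized the tradeoff curve for Bernoulli batch arrivals. Its vertices are attained by policies whose rate rises by zero or one with each additional queued packet. Their analysis has been extended to general i.i.d. arrivals [2] and Markovian arrivals [3], and similar geometry holds in general multi-objective Markov decision processes [8]. The large-delay behavior of the curve is studied in [4], [6], [7]. All these works fix the cost functions before choosing the policy.

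The *class* of policies found in [1], however, does not depend on the power function. This suggests two questions. What do these policies optimize that can be stated without a power function? And how much delay must one policy accept in order to be as economical as the optimal policy for every power function?

When arrivals are known in advance and the constraints are hard, a single schedule is optimal for all convex costs [9]. This fails for causal scheduling under an average delay constraint. Haskell and Jain [10] reduce Markov decision processes with stochastic dominance constraints to linear programs, but their optimizer depends on the objective. The closest result to ours is static: the weak monotone rearrangement between two given distributions on the line is increasing, 1-Lipschitz and optimal for every convex cost (see [11] and the earlier work credited there). In a queue, neither distribution is given, since both are produced by the policy.

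We prove the following for the model of Section II.

1. Under a feasible convex-order budget on the rate, there is a least queue-length distribution in the increasing convex order, and a threshold policy attains it (Theorem 1).
2. Conversely, every stable policy of the form found in [1] is least for its own rate distribution. If its queue is bounded, it is delay-optimal for an explicit power function (Theorem 2).
3. Finitely many policies can be merged into one that, for every power function, uses no more power than the best of them. The mean backlogs at most add (Corollary 1).
4. With an unlimited buffer there is a best universal policy. We determine its worst-case delay and its asymptotic delay exactly (Theorems 3 and 4, Corollary 2).

To our knowledge these results are new, but several tools are borrowed. We view a steady state as a transport plan, a viewpoint developed for general average-cost control in [12]. The auxiliary chain in Theorem 2 is modeled on Siegmund duality [13], and that theorem is in the spirit of the inverse optimality result of [14]. Appendix B uses the standard Lyapunov drift method.

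Section II gives the model. Section III treats a fixed rate budget, and Section IV treats universal policies. Section V works through examples, and Section VI concludes.

## II. System Model

The arrivals $a[n]$ are i.i.d. copies of a variable $a\in\{0,\dots,A\}$ with mean $\lambda$ and variance $\sigma^2$. We assume $A\ge2$, $\Pr\{a=0\}>0$ and $\Pr\{a=A\}>0$. The *Bernoulli* model of [1] has $\Pr\{a=A\}=\alpha=1-\Pr\{a=0\}$.

In slot $n$ the transmitter holds $q[n]$ packets and sends $s[n]\in\{0,\dots,\min(q[n],S)\}$, where $S\ge A$. Starting from $q[1]=0$,
$$x[n]=q[n]-s[n],\qquad q[n+1]=x[n]+a[n].$$
We call $x[n]$ the *residual*. The buffer is unlimited unless stated otherwise. A buffer of size $Q$ imposes $x[n]\le Q-A$.

A *power function* is a strictly increasing convex sequence $P_0=0,P_1,\dots,P_S$. A policy $\gamma$ is causal and may be randomized and history-dependent. Its power $P_\gamma$ and delay $D_\gamma$ are the upper limits of the time averages of $\mathrm E P_{s[n]}$ and $\mathrm Eq[n]/\lambda$. We consider only policies with finite delay.

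### A. Reduction to Steady States

A *steady state* is a joint law of integers $(q,s)$ such that $0\le s\le\min(q,S)$, $\mathrm Eq<\infty$, and $q$ has the law of $x+a$. Here $x=q-s$, and $a$ is independent of $x$. In a steady state, $\mathrm Es=\lambda$ and the delay is $1+\mathrm Ex/\lambda$.

Under any policy, the time-averaged laws of $(q[n],s[n])$ are tight, and each limit point is a steady state. By Fatou's lemma, that steady state is at least as good as the policy for all nonnegative costs at once. Lower bounds for steady states therefore apply to all policies.

A stationary policy $\boldsymbol F$ sends $s$ packets in state $q$ with probability $f_{q,s}$. We call it a *staircase policy* if $f_{1,1}=1$ and
$$q<q',\ f_{q,s}>0,\ f_{q',s'}>0\quad\Longrightarrow\quad s\le s'\ \text{ and }\ q-s\le q'-s'. \tag{1}$$
The deterministic staircase policies are the threshold policies of [1, Theorem 2 and Corollary 1]. Mixtures of two of them that differ in one state are also staircase policies.

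A staircase policy is *stable* if it has a stationary distribution $\pi$ with finite mean. It never idles on a nonempty queue, so state $0$ is accessible from every state. Thus $\pi$ is unique and $\pi(0)>0$. The law of $q[n]$ converges to $\pi$ and is bounded by $\pi/\pi(0)$. Hence a stable staircase policy attains the costs of its steady state.

### B. Reduction to Rate Budgets

For a steady state, put $u_j=\mathrm E(s-j)^+$. Then
$$\mathrm EP_s=P_1\lambda+\sum_{j=1}^{S-1}(P_{j+1}-2P_j+P_{j-1})\,u_j. \tag{2}$$
One steady state therefore uses no more power than another for every power function if and only if none of its $u_j$ is larger. Necessity follows by taking $P_s=s+(s-j)^+$. This is the convex order on rates.

A *budget* is a nonnegative vector $b=(b_1,\dots,b_{A-1})$, and we set $b_A=0$. A steady state *meets* $b$ if $u_j\le b_j$ for $1\le j<A$.

For a nonnegative integer variable $y$ with finite mean, let
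$$\varphi_y(k)=\mathrm E(y-k)^+,\qquad k\in\mathbb Z.$$
We write $y\le_{\rm icx}y'$ if $\varphi_y\le\varphi_{y'}$. Equivalently, $\mathrm Ec(y)\le\mathrm Ec(y')$ for every nondecreasing convex $c$.

## III. Optimal Threshold-Based Policy for a Rate Budget

For integers $j\ge1$, define
$$R_j(y)=\sup_{k\in\mathbb Z}\big[\mathrm E\varphi_y(k+j-a)-\varphi_y(k)\big].$$
The bracket is nondecreasing on $k\le0$, so the supremum may be restricted to $k\ge0$. Also, $R_j(y)=0$ for $j\ge A$. We call $y$ *$b$-admissible* if $R_j(y)\le b_j$ for $1\le j<A$.

**Lemma 1.**

1. In every steady state, for all $k$ and $j$,
$$\mathrm E\varphi_x(k+j-a)-\varphi_x(k)\le u_j, \tag{3}$$
with equality if and only if $(x-k)(s-j)\ge0$ almost surely. In particular, the residual of a steady state meeting $b$ is $b$-admissible.
2. If $y$ and $y'$ are independent, then $R_j(y+y')\le\min\{R_j(y),R_j(y')\}$.

*Proof.* For 1), take expectations in $(q-k-j)^+\le(x-k)^++(s-j)^+$, and use that $q$ has the law of $x+a$. For 2), use $\varphi_{y+y'}(k)=\mathrm E\varphi_y(k-y')$ and symmetry. ∎

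**Theorem 1.** Suppose that some $b$-admissible variable exists. Then there is a stable staircase policy $\boldsymbol F_b$ that meets $b$ and sends at most $A$ packets per slot, and whose steady-state residual satisfies
$$x_b\le_{\rm icx}y\quad\text{for every $b$-admissible }y.$$
In particular, among all steady states meeting $b$, it minimizes $\mathrm Ec(q)$ for every nondecreasing convex $c$.

*Proof.* Part I constructs the law of the residual. Part II builds a steady state with this residual, and Part III shows that it comes from a staircase policy.

**Part I. A least fixed point.**
Let $\Phi$ be the set of convex functions $\varphi$ on $\mathbb Z$ that have slope $-1$ on $k\le0$ and tend to $0$ at $+\infty$. These are exactly the functions $\varphi_y$, through $\Pr\{y>k\}=\varphi(k)-\varphi(k+1)$. Define
$$(T\varphi)(k)=\max_{1\le j\le A}\big[\mathrm E\varphi(k+j-a)-b_j\big],\qquad k\ge0, \tag{4}$$
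and extend $T\varphi$ to $k<0$ with slope $-1$.

Each bracket is convex in $k$, has slopes in $[-1,0]$, and tends to $-b_j$. Since $b_A=0$, the operator $T$ maps $\Phi$ into $\Phi$. It preserves the pointwise order, and $y$ is $b$-admissible if and only if $T\varphi_y\le\varphi_y$.

The least element of $\Phi$ is $(-k)^+$. Its iterates under $T$ increase and remain below every admissible $\varphi_y$. They converge to some $\varphi\in\Phi$ with $T\varphi=\varphi$ and $\varphi\le\varphi_y$ for every admissible $y$.

**Part II. A steady state that meets the budget.**
Let $x$ have transform $\varphi$, and let $q$ have the law of $x+a$. The transform of $q$ is $\psi(k)=\mathrm E\varphi(k-a)$. Couple $q$ and $x$ by evaluating their quantile functions at one uniform variable, and set $s=q-x$. Since $0\le a\le A$, we have $0\le s\le A$. This is a steady state.

Let $j(k)$ be the largest maximizer in (4). Because $\psi$ is convex, $\psi(k+j)$ has increasing differences, so $j(k)$ is nondecreasing. Using $j(k)$ as a candidate at $k+1$, and $j(k+1)$ as a candidate at $k$, gives
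$$\Pr\{q>k+j(k+1)\}\le\Pr\{x>k\}\le\Pr\{q>k+j(k)\},\qquad k\ge0. \tag{5}$$

Fix $1\le j\le A$ and put $\delta(k)=\Pr\{q>k+j\}-\Pr\{x>k\}$. The two events are nested under our coupling, so
$$u_j=\sum_{k\ge0}\Pr\{x\le k<q-j\}=\sum_{k\ge0}\delta(k)^+.$$
If no $\delta(k)$ is positive, then $u_j=0$. Otherwise, let $k_0$ be the first index with $\delta(k_0)>0$. The left inequality in (5) gives $j(k_0+1)>j$. The right inequality then gives $\delta(k)\ge0$ for all $k>k_0$. Therefore
$$u_j=\sum_{k\ge k_0}\delta(k)=\psi(k_0+j)-\varphi(k_0)\le b_j.$$

**Part III. The staircase property.**
For $k\ge0$, we have $u_{j(k)}\le b_{j(k)}=\psi(k+j(k))-\varphi(k)$. Equality thus holds in (3), and
$$(x-k)(s-j(k))\ge0\quad\text{almost surely.} \tag{6}$$
Take support points $(q,s)$ and $(q',s')$, with residuals $x$ and $x'$.

- If $x'\ge x+2$, then (6) gives $s\le j(x+1)\le s'$. In particular, actions used in the same state differ by at most one.
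- If $q<q'$, the coupling gives $x\le x'$. When $x'\le x+1$, we get $s'-s=(q'-q)-(x'-x)\ge0$.

So (1) holds on the support. Taking $k=0$ in (6) shows that $s\ge1$ whenever $q\ge1$. We may therefore add the pairs $(q,s)=(0,0)$ and $(1,1)$ without violating (1). On the support, let $f_{q,s}=\Pr\{s\mid q\}$.

It remains to assign actions to the other states. Let $q<q'$ be consecutive states that already have actions. In the $(s,x)$ plane, join the coordinatewise maximum of the points of $q$ to the coordinatewise minimum of the points of $q'$ by a monotone lattice path. The coordinate sums of the two endpoints are at most $q+1$ and at least $q'-1$, respectively. The path thus supplies one action for each intermediate state. Beyond the last assigned state, if there is one, keep its largest rate.

The result is a staircase policy with the constructed steady state. The last claim of the theorem follows because adding an independent $a$ preserves $\le_{\rm icx}$. ∎

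If $y\le Q-A$ almost surely, then $x_b\le Q-A$ as well. So $\boldsymbol F_b$ also needs the smallest buffer, and Theorem 1 applies unchanged to the finite buffers of [1]. The theorem also shows that every steady state is dominated by an actual policy, so we may optimize over either.

**Theorem 2.** Let $\boldsymbol F$ be a stable staircase policy.

1. If $b_j=u_j(\boldsymbol F)$ for $1\le j<A$, then $\boldsymbol F$ and $\boldsymbol F_b$ have the same steady state. In particular, the rate distribution of a stable staircase policy determines its queue-length distribution.
2. If the queue is bounded under $\boldsymbol F$, there is a power function for which $\boldsymbol F$ minimizes $D_\gamma$ subject to $P_\gamma\le P_{\boldsymbol F}$. If $\boldsymbol F$ is also deterministic, this function can be taken strictly convex.

*Proof.* See Appendix A. ∎

The threshold structure of [1] is therefore complete: no further restriction on optimal policies holds for all power functions.

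## IV. Optimal Threshold-Based Policy for All Power Functions

### A. Merging Scheduling Policies

**Corollary 1.** For any policies $\gamma_1,\dots,\gamma_n$, there is one staircase policy $\boldsymbol F$ such that $P_{\boldsymbol F}\le\min_iP_{\gamma_i}$ for every power function, and
$$D_{\boldsymbol F}-1\le\sum_i(D_{\gamma_i}-1).$$

*Proof.* Pass to steady states and put $b_j=\min_iu_j(\gamma_i)$. By Lemma 1, the sum of independent copies of the $n$ residuals is $b$-admissible. Apply Theorem 1 and (2). ∎

### B. The Best Universal Policy

Fix a target delay $D=1+B/\lambda$ with $B\ge0$. A policy is *$B$-universal* if, for every power function, it uses no more power than any policy with delay at most $D$. Let $1+U(B)/\lambda$ be the least delay of a $B$-universal policy. Define
$$b_j(B)=\min\{u_j:\ \text{steady states with }\mathrm Ex\le B\}.$$
The minimum is attained, because these steady states form a tight, weakly closed set on which $u_j$ is continuous.

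**Theorem 3.** The policy $\boldsymbol F_{b(B)}$ exists and is $B$-universal. Its queue length is least in $\le_{\rm icx}$ among $B$-universal policies, and
$$U(B)\le(A-1)B.$$

*Proof.* Say that $y$ *covers* level $j$ if $R_j(y)\le b_j(B)$. Suppose that each level $1\le j<A$ is covered by one of $y_1,\dots,y_n$. By Lemma 1, their independent sum is $b(B)$-admissible, so $\boldsymbol F_{b(B)}$ exists. By (2), this policy is $B$-universal, and the steady state of every $B$-universal policy meets $b(B)$. Theorem 1 gives minimality and
$$U(B)\le\sum_i\mathrm Ey_i. \tag{7}$$
Finally, the residual of a minimizer in the definition of $b_j(B)$ covers level $j$ and has mean at most $B$. ∎

### C. The Exact Price of Universality

For real $0<\rho<\lambda$, let $\theta(\rho)$ be the positive root of
$$\mathrm Ee^{\theta(\rho-a)}=1.$$
It is strictly decreasing in $\rho$, and a Taylor expansion gives $\theta(\rho)/(\lambda-\rho)\to2/\sigma^2$ as $\rho\uparrow\lambda$. Let $J=\lceil\lambda\rceil-1$. Put $\theta_j=\theta(j)$ for $1\le j\le J$ and $\theta_{J+1}=0$, and define
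$$\kappa=\sum_{j=1}^{J}\Big(1-\frac{\theta_{j+1}}{\theta_j}\Big)+\mathbf 1\{\lambda\in\mathbb Z\}. \tag{8}$$

**Theorem 4.**

1. For a fixed arrival distribution, $U(B)=\kappa B+O(\log B)$ as $B\to\infty$.
2. For every arrival distribution in the model and every $B\ge0$, we have $U(B)\le16(\kappa+1)(B+A)$.

*Proof.* See Appendix B. ∎

Formula (8) has a simple interpretation. A policy designed for level $j<\lambda$ can make its rate fall below $j$ with probability about $e^{-\theta_jB}$. A universal policy must achieve all these exponents together. To pass from exponent $\theta_{j+1}B$ to $\theta_jB$ while serving at rate $j$, it needs a reserve of $(1-\theta_{j+1}/\theta_j)B$ packets. The reserves add up.

**Corollary 2.**

1. For Bernoulli arrivals with $\lambda=\alpha A\ge1$,
$$2\ln\lambda-3+\ln(1-\alpha)\le\kappa\le2\ln\lambda+3.$$
2. For each $A$, the supremum of $\kappa$ over arrival distributions is $A-1$. Hence the constant in Theorem 3 cannot be lowered.

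*Proof.* See Appendix C. ∎

For Bernoulli arrivals, Theorem 4 bounds the universal delay by $1+16(\kappa+1)(D-1+1/\alpha)$. For fixed $\alpha$, this is $O(D\log A)$ uniformly in $D\ge1$, and the order is attained as $D\to\infty$.

## V. Numerical Results

The following examples can be checked by hand. Take Bernoulli arrivals with $A=S=3$ and $\alpha=1/2$. Consider the staircase policy with rates
$$0,\ 1,\ 1,\ \{1,2\},\ 2,\ 2,\ 3$$
in states $0,\dots,6$, where a fair coin decides in state $3$. Its rate is binomial, so $(u_1,u_2)=(5/8,1/8)$. Its residual is uniform on $\{0,1,2,3\}$, and the values $\varphi(0),\dots,\varphi(3)=3/2,\,3/4,\,1/4,\,0$ solve (4). The construction in Appendix A shows that this policy is delay-optimal for $P=(0,1,12,25)$.

The increasing convex order in Theorem 1 cannot be replaced by the usual stochastic order. The following steady state has the same rate distribution.

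| $(q,s)$ | (0,0) | (1,1) | (2,1) | (3,1) | (3,2) | (4,2) | (5,2) | (5,3) | (6,2) | (7,3) |
|---|---|---|---|---|---|---|---|---|---|---|
| $24\times$ probability | 3 | 3 | 4 | 2 | 2 | 4 | 2 | 2 | 1 | 1 |

It has $\Pr\{q\ge6\}=1/12$, whereas the staircase policy has $1/8$.

For $\alpha=1/2$ and $A=3,4,5$, formula (8) gives $\kappa=1$, $\kappa=2$ and $\kappa\approx1.749$, respectively. In general, $\kappa=1$ whenever $1\le\lambda<2$. This includes the M-PSK traffic of [1] with $\alpha=0.4$ and $0.5$, for which universality costs only $O(\log D)$ additional delay when the buffer is unlimited.

## VI. Conclusion

For bounded i.i.d. arrivals on a link without fading, stable staircase policies produce exactly the least queues under convex-order rate budgets. This makes it possible to merge policies and to serve all convex power functions with one of them, at the asymptotic delay ratio (8). We have not treated fading or correlated arrivals, and the constant $16$ in Theorem 4 is not optimized.

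## Appendix A: Proof of Theorem 2

By (1), the support of $(q,x)$ under $\boldsymbol F$ is totally ordered. The steady state is therefore the quantile coupling of its marginals. It is determined by the law of $x$, and it has $s\le A$.

Applying (1) to states $q-1$ and $q$ shows that two actions in state $q$ differ by at most one. Together with (1), this implies $s\le s'$ for any two state-action pairs with $x'\ge x+2$. For $k\ge0$, let $j(k)\ge1$ be the least rate among the pairs of $\boldsymbol F$ with residual greater than $k$. Then $(x-k)(s-j(k))\ge0$ almost surely, so (3) is an equality for $\boldsymbol F$ at $(k,j(k))$. Write $\varphi$ for the transform of its residual.

1) Let $y$ be $b$-admissible and put $d=\varphi_y-\varphi$. Then $d$ is constant on $k\le0$, tends to $0$ at $+\infty$, and satisfies
$$d(k)\ge\mathrm Ed(k+j(k)-a),\qquad k\ge0.$$
If $\inf d<0$, there is a largest minimizer $k^*\ge0$. Since $\Pr\{a=0\}>0$, the inequality makes $k^*+j(k^*)$ a minimizer too, a contradiction. Thus $\varphi\le\varphi_y$. Taking $y=x_b$ and using Theorem 1 gives $\varphi=\varphi_{x_b}$.

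2) Suppose $x\le K$ under $\boldsymbol F$. Define a chain by
$$Z_0=0,\qquad Z_{n+1}=(Z_n+I_n-a_n)^+,\qquad I_n=j(Z_n),$$
where the $a_n$ are independent copies of $a$. Stop at the first time $\tau$ with $Z_\tau>K$. Any $K+1$ consecutive zero arrivals force a stop, so $\mathrm E\tau<\infty$. Let $w_j$ be the expected number of $n<\tau$ with $I_n=j$.

For any steady state $\gamma$, put $d=\varphi_{x_\gamma}-\varphi$. At every pair $(k,j)$ used by the chain, (3) gives
$$d(k)-\mathrm Ed\big((k+j-a)^+\big)\ge u_j(\boldsymbol F)-u_j(\gamma).$$
Sum along the chain and use $d(Z_\tau)\ge0$ to obtain
$$\mathrm Ex_\gamma+\sum_jw_ju_j(\gamma)\ge\mathrm Ex_{\boldsymbol F}+\sum_jw_ju_j(\boldsymbol F).$$
The power function $P_s=s+\sum_jw_j(s-j)^+$ therefore has the required property.

Now let $\boldsymbol F$ be deterministic, with rates $s(q)$. Choose $I_n$ uniformly among the positive rates $s(q)$ with $q-s(q)=Z_n$. Equality in (3) holds for each such choice, so the same argument applies.

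For $q\ge1$, a zero arrival can move the chain from $q-s(q)$ to $q$. By induction, each of $0,\dots,K$ is visited with positive probability. Because the queue is bounded, its largest recurrent state uses rate $A$. Hence every rate $1,\dots,A$ occurs with residual at most $K$, and $w_1,\dots,w_A>0$. Adding $\sum_{j>A}(s-j)^+$ makes $P$ strictly convex. It leaves the cost of $\boldsymbol F$ unchanged and lowers no other cost. ∎

## Appendix B: Proof of Theorem 4

For a steady state, put $m(\rho)=\mathrm E(\rho-s)^+$, so that $u_j=m(j)+\lambda-j$.

**Lemma 2.** In every steady state, for real $0\le k\le l$ and $0<\rho<\lambda$,
$$(\lambda-\rho)\Pr\{k\le x\le l\}\le\big(e^{\theta(\rho)(l-k+A)}-1\big)\big(m(\rho)+A\Pr\{x<k\}\big), \tag{9}$$
$$\sigma^2\Pr\{k\le x\le l\}\le2(l-k+A)\big(m(\lambda)+A\Pr\{x<k\}\big). \tag{10}$$

*Proof.* Write $\theta=\theta(\rho)$, $\xi=a-\rho$, $L=l+A-\rho$ and $H=e^{\theta(l-k+A)}-1$. Let $V$ have derivative
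$$V'(t)=\min\{(e^{\theta(L-t)}-1)^+,\,H\},$$
and let $\Psi(t)=V(t)-\mathrm EV(t+\xi)$. Since $x=(q-\rho)+(\rho-s)$ and $q-\rho$ has the law of $x+\xi$, we have $\mathrm E\Psi(x)\le Hm(\rho)$. We bound $\Psi$ from below on four ranges.

- For $t<k$, $\Psi(t)\ge-HA$.
- For $k\le t\le l$, we have $t+\xi\in[k-\rho,L]$. On this interval $V(t)=\text{const}-e^{\theta(L-t)}/\theta-t$, so $\Psi(t)=\lambda-\rho$.
- For $t\ge L$, $V(t)$ is maximal, so $\Psi(t)\ge0$.
- For $l\le t\le L$, we have $\mathrm EV'(t+\xi)\ge\mathrm Ee^{\theta(L-t-\xi)}-1=V'(t)$. Hence $\Psi(t)\ge\Psi(L)\ge0$.

This proves (9). Dividing by $\lambda-\rho$ and letting $\rho\uparrow\lambda$ gives (10). ∎

**Lemma 3.** Let $j$ and $L$ be positive integers.

1. If $j<\lambda$, some steady state has $x\le L$ and $m(j)\le(\lambda-j)/(e^{\theta_jL}-1)$.
2. If $j\ge\lambda$ and $y$ is uniform on $\{0,\dots,L\}$, then $R_j(y)\le\dfrac{\sigma^2+(j-\lambda)^2}{2(L+1)}$.
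3. If $\lambda<j\le A$, some steady state has $s\le j$ and $\mathrm Ex\le\dfrac{\sigma^2}{2(j-\lambda)}$.

*Proof.* 1) Use the finite-state policy $x=\min\{(q-j)^+,L\}$. In its steady state, $\mathrm Ee^{-\theta_j(q-j)}=\mathrm Ee^{-\theta_jx}$. If $s<j$ then $x=0$, and if $s>j$ then $x=L$. Therefore
$$0=\mathrm E\big[e^{-\theta_jx}(e^{\theta_j(j-s)}-1)\big]\ge\theta_j\big(m(j)-e^{-\theta_jL}u_j\big).$$
Now substitute $u_j=m(j)+\lambda-j$.

2) The second differences of $\varphi_y$ are at most $1/(L+1)$. So, for integer $t$,
$$\varphi_y(k+t)\le\varphi_y(k)+gt+\frac{t^2}{2(L+1)},\qquad g=\frac{\varphi_y(k+1)-\varphi_y(k-1)}2\le0.$$
Take $t=j-a$ and average.

3) Use $s=\min\{q,j\}$. Kingman's bound [15] states that the stationary solution of $x'=(x+\xi)^+$ with $\mathrm E\xi<0$ has mean at most $\operatorname{Var}\xi/(2|\mathrm E\xi|)$. Apply it with $\xi=a-j$. ∎

In Parts I and II, $B$ is large, and $C$ denotes constants that depend only on the arrival distribution.

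**Part I. The asymptotic lower bound.**
Consider the steady state of $\boldsymbol F_{b(B)}$. Lemma 3.1 with $L=\lfloor B\rfloor$ shows that it has $m(j)\le Ce^{-\theta_jB}$ for $j\le J$. Set
$$k_0=0,\qquad k_j=k_{j-1}+(1-\theta_{j+1}/\theta_j)B.$$
We claim that $\Pr\{x<k_{j-1}\}\le Ce^{-\theta_jB}$ for $1\le j\le J$. This is trivial for $j=1$. If it holds for $j$, then (9) gives
$$\Pr\{x\le l\}\le Ce^{\theta_j(l-k_{j-1}-B)},\qquad l\ge k_{j-1}. \tag{11}$$
Taking $l=k_j$ proves the claim for $j+1$.

Let $k^*=k_J-(2/\theta_J)\ln B$, or $k^*=0$ if $J=0$. Since $k_J=k_{J-1}+B$ when $J\ge1$, (11) gives $\Pr\{x<k^*\}\le C/B^2$. Hence
$$\mathrm E\min(x,k^*)\ge k_J-O(\log B).$$
This is the required bound when $\lambda$ is not an integer.

Suppose $\lambda$ is an integer. Let $y$ be uniform on $\{0,\dots,\lfloor2B\rfloor\}$ and apply Theorem 1 to the budget $(R_j(y))_j$. With Lemma 3.2, this gives $b_\lambda(B)\le\sigma^2/(4B)$. Thus $m(\lambda)\le\sigma^2/(4B)$, and (10) yields
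$$\Pr\{x\le k^*+t\}\le\frac t{2B}+\frac CB,\qquad 0\le t\le2B.$$
Integration gives $\mathrm E(x-k^*)^+\ge B-O(1)$. In both cases, $U(B)\ge\kappa B-O(\log B)$.

**Part II. The asymptotic upper bound.**
We use (7). The levels $j>\lambda$ are covered by the residual in Lemma 3.3 with rate $\lfloor\lambda\rfloor+1$, whose mean is $O(1)$. If $\lambda$ is an integer, level $\lambda$ is covered by a variable with mean at most $B$. It remains to cover $1\le j\le J$, so assume $J\ge1$.

If $\mathrm Ex\le B$, then $\Pr\{x\le B+1\}\ge1/(B+1)$. So (9) with $k=0$ gives
$$b_j(B)-(\lambda-j)\ge\frac{e^{-\theta_jB}}{CB}. \tag{12}$$
Put $B'=B+(2/\theta_J)\ln B$, and let
$$n_0=0,\qquad n_j=n_{j-1}+\lceil(1-\theta_{j+1}/\theta_j)B'\rceil.$$
Define $G$ by requiring that $G=1$ on $[n_J,\infty)$ and that $\ln G$ be continuous, with slope $\theta_j$ on $[n_{j-1},n_j]$ and slope $\theta_1$ on $(-\infty,0]$. Then $\ln G$ is concave and $G(n_{j-1})\le e^{-\theta_jB'}$.

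Let $y\in\{0,\dots,n_J\}$ satisfy $\Pr\{y\le i\}=G(i)$ for $i\ge0$. Write
$$\chi(k)=\mathrm E(k-y)^+=\varphi_y(k)+k-\mathrm Ey,\qquad W(k)=\sum_{i=-\infty}^{k-1}G(i).$$
We have $\chi\le W$ on $\mathbb Z$, and $\chi(k)=W(k)-W(0)$ for $k\ge0$. Consequently,
$$R_j(y)-(\lambda-j)\le W(0)+\sup_{k\ge0}\sum_{i<k}\big[\mathrm EG(i+j-a)-G(i)\big].$$

For $i\ge n_{j-1}$, the right slope $\theta$ of $\ln G$ at $i$ lies in $[0,\theta_j]$. Then $\mathrm EG(i+j-a)\le G(i)\,\mathrm Ee^{\theta(j-a)}\le G(i)$, so these summands are nonpositive. Each remaining summand is at most $e^{\theta_1A}G(i)$. Therefore
$$R_j(y)-(\lambda-j)\le CW(n_{j-1})\le Ce^{-\theta_jB'}\le\frac{Ce^{-\theta_jB}}{B^2}.$$
By (12), $y$ covers every level $j\le J$ when $B$ is large. Since $\mathrm Ey\le n_J$, (7) gives $U(B)\le\kappa B+O(\log B)$.

**Part III. The bound for every $B$.**
Let $M=4B+2A$. If $\mathrm Ex\le B$, then $\Pr\{x\le2B\}\ge1/2$. Apply Lemma 2 with $k=0$ and $l=2B$. Using $e^{2t}-1\ge2(e^t-1)$ and $\mathrm E(s-\lambda)^+=m(\lambda)$, we obtain
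$$b_j(B)-(\lambda-j)\ge\frac{\lambda-j}{e^{\theta_jM}-1}\quad(j<\lambda),\qquad b_j(B)\ge\frac{\sigma^2}{2M}-(j-\lambda)\quad(j\ge\lambda). \tag{13}$$

For the levels below $\lambda$, if any, set $j_1=J$. Let $j_{t+1}$ be the largest $j$ with $\theta_j>2\theta_{j_t}$, and stop when there is none. Then
$$\sum_{j=j_{t+1}}^{j_t-1}\Big(1-\frac{\theta_{j+1}}{\theta_j}\Big)\ge1-\frac{\theta_{j_t}}{\theta_{j_{t+1}}}>\frac12.$$
The term $j=J$ in (8) equals $1$, so at most $2\kappa$ indices are selected.

For each $j_t$, take the steady state of Lemma 3.1 with $L=\lceil2M\rceil$. If $j\le j_t$ and $\theta_j\le2\theta_{j_t}$, it satisfies
$$m(j)\le m(j_t)\le\frac{\lambda-j_t}{e^{\theta_{j_t}L}-1}\le\frac{\lambda-j}{e^{\theta_jM}-1}.$$
By (13), these residuals cover all levels below $\lambda$.

For the other levels, put $\varepsilon=\sigma^2/(4M)$, and note that $\varepsilon\le\sigma$. By Lemma 3.3, all levels with $j-\lambda\ge\varepsilon$ are covered by one residual with mean at most $2M$. If $0\le j-\lambda<\varepsilon$, then $b_j(B)\ge\varepsilon$ by (13). By Lemma 3.2, these levels are covered by the uniform variable on $\{0,\dots,\lfloor4M\rfloor\}$, whose mean is at most $2M$. Now (7) gives
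$$U(B)\le2\kappa(2M+1)+4M\le16(\kappa+1)(B+A).\qquad∎$$

## Appendix C: Proof of Corollary 2

1) If $\lambda=1$, then $\kappa=1$, so assume $\lambda>1$. Let $g(v)=-\ln(1-\alpha+\alpha e^{-v})$ and $v=A\theta(\rho)$. Then $\rho\theta(\rho)=g(v)$, and
$$r(\rho):=\frac{\rho\theta(\rho)}{\lambda-\rho}=\frac1{A\,(\alpha/g(v)-1/v)}.$$
The derivative $g'$ is log-concave, with $g'(0)=\alpha$. Jensen's inequality thus gives $g(v)/v\ge\sqrt{\alpha g'(v)}$, which says that $\alpha/g(v)-1/v$ is nondecreasing in $v$. Hence $r$ is nondecreasing in $\rho$. Its limits are $-\ln(1-\alpha)/\lambda\ge1/A$ at $0$, and $2/((1-\alpha)A)$ at $\lambda$.

For $1\le j<J$,
$$\frac{\theta_{j+1}}{\theta_j}=t_j\,\frac{r(j+1)}{r(j)},\qquad t_j=\frac{j(\lambda-j-1)}{(j+1)(\lambda-j)}.$$
Since $0<t_j\le\theta_{j+1}/\theta_j\le1$, the difference of these two numbers is at most the difference of their logarithms. Summing gives
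$$0\le\sum_{j<J}(1-t_j)-\sum_{j<J}\Big(1-\frac{\theta_{j+1}}{\theta_j}\Big)\le\ln\frac2{1-\alpha}.$$
Moreover,
$$\sum_{j<J}(1-t_j)=\frac\lambda{\lambda+1}\sum_{j=1}^{J-1}\Big(\frac1{j+1}+\frac1{\lambda-j}\Big).$$
As $0<\lambda-J\le1$, comparison with harmonic sums places this between $2\ln\lambda-3$ and $2\ln\lambda+1$. The remaining terms of (8) contribute $1$ or $2$, and the claim follows.

2) Theorems 3 and 4 give $\kappa\le A-1$. For large $N$, let $\Pr\{a=i\}=\exp(-N^{A-i})$ for $0\le i<A$, with the remaining mass at $A$. Then $A-1<\lambda<A$, so $J=A-1$.

The term $a=j-1$ in $\mathrm Ee^{\theta_j(j-a)}=1$ gives $\theta_j\le N^{A-j+1}$. At $\theta=N^{A-j+1}/(2A)$, every term of $\mathrm Ee^{\theta(j-a)}$ tends to zero as $N\to\infty$, so $\theta_j$ eventually exceeds this value. Hence $\theta_{j+1}/\theta_j\le2A/N$ for all $j\le J$, and $\kappa\to A-1$. ∎
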